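# The optimal rate for denoising the time series of a smooth flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navarrete and Viswanath denoise the time series of a flow with smoothing splines before learning a predictor. With sampling step $h$, cubic splines guarantee a mean square error of order $h^{4/5}$. We determine how far this can be improved on long records. For any compact invariant set of any $C^2$ flow observed through a delay embedding, kernel based regression of each sample on its neighbors has error at most $(2\Gamma+o(1))\sigma^2h/\log(1/h)$. Here $\sigma^2$ is the noise variance, and $\Gamma$ is the spread, over invariant measures, of the sum of the positive Lyapunov exponents. We construct a flow for which no method improves the constant $2\Gamma$, even if the equations are known. The order $h/\log(1/h)$ is also optimal for polynomial vector fields, because it is forced by homoclinic tangencies. For a fixed invariant measure the error is $o(h/\log(1/h))$, and that statement cannot be improved either.

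## 1 Introduction

To denoise a time series is to recover the samples $u(jh)$ of a signal from observations $y_j=u(jh)+\epsilon_j$, where the $\epsilon_j$ are iid with mean zero and variance $\sigma^2$. How well this can be done depends on what is known about the signal. We suppose that $u(t)$ is a scalar measurement of a trajectory of a smooth flow, and that delay coordinates reconstruct the state, as they generically do [14].

Navarrete and Viswanath [12] split prediction of such signals into spline smoothing followed by kernel based regression. They proved convergence to the exact predictor. Their first step uses only smoothness in time. For signals known only to have $m$ bounded derivatives, the best possible mean square error is of order $h^{2m/(2m+1)}$, by a theorem of Stone [16]. Signals that come from flows form a much smaller class, and we ask for the best error over that class.

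Lalley [9] and Lalley and Nobel [10] studied denoising of maps. They showed that small bounded noise can be removed from orbits of expansive maps, and that homoclinic pairs prevent the removal of Gaussian noise. Hammel [8], Farmer and Sidorowich [6], and Davies [5] reduce noise by linearizing the orbit equations. It is a familiar observation in that literature that homoclinic tangencies make the linear problem ill conditioned. Paulin et al [13] analyze densely sampled flows with known equations on a fixed time interval, where the optimal mean square error is of order $\sigma^2h$.

We consider long records, and the upper bound requires no expansivity, no mixing, and no knowledge of the equations. The optimal worst-case error turns out to be of order $\sigma^2h/\log(1/h)$. To our knowledge, both the upper and the lower bound are new.

The rate has a simple explanation. Estimating one free parameter per unit time costs $\sigma^2h$. Two trajectories at distance $\sqrt h$, the resolution of the data, obey the linearized equation up to an error of order $h$. With Lyapunov exponent $\lambda$, that error needs time $\log(1/h)/(2\lambda)$ to become visible. New free parameters therefore appear only at intervals of that length.

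The proof makes this precise by counting small singular values with a determinant, following the method of Craig and Simon [4] for the density of states of Jacobi matrices. Related logarithmic moduli occur in the work of Yomdin [18] and of Burguet, Liao, and Yang [3] on entropy at small scales. The idea of learning a denoiser from two-sided neighborhoods with the center removed comes from Weissman et al [17] and Batson and Royer [2].

Section 2 gives the algorithm and states the theorems. Section 3 proves the upper bound, and section 4 constructs the examples that prove the lower bounds. Section 5 discusses the limits of the results.

## 2 Denoising algorithm and statement of theorems

Let $dU/dt=\mathcal F(U)$, where $\mathcal F$ is $C^2$ on an open subset of $\mathbb R^d$. Let $\mathcal F_t$ be the time-$t$ map, $X$ a compact invariant set, and $\pi$ a real-valued $C^2$ function. Jacobians are denoted by $\partial$.

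**Embedding assumption.** For some delay $\tau>0$ and dimension $D$, the map
$$\Phi(x)=(\pi x,\ \pi\mathcal F_\tau x,\ \dots,\ \pi\mathcal F_{(D-1)\tau}x)$$
is injective on $X$, and $\partial\Phi(x)$ is injective for each $x\in X$.

This follows from the assumption made in [12], and it is in force in all three theorems. By compactness, $|\Phi(x)-\Phi(\bar x)|\ge c|x-\bar x|$ on $X$.

As in [12], we take $h=\tau/n$ with $n$ an integer. The data are
$$y_j=u_j+\epsilon_j,\qquad u_j=\pi\mathcal F_{jh}x,\qquad 0\le j<N,$$
with $x\in X$. The noise is iid with mean zero and a fixed variance $\sigma^2\in(0,\infty)$. The samples in a time interval of length $D\tau$ make up $n$ delay vectors. Hence any two trajectories $U,\bar U$ in $X$ satisfy
$$\sum_{t\le jh<t+D\tau}(u_j-\bar u_j)^2\ge \frac ch\,|U(t)-\bar U(t)|^2. \tag{2.1}$$

The algorithm is as follows. Put $W=n\lceil\log^2n\rceil$ and $v_j=(y_{j+i})_{0<|i|\le W}\in\mathbb R^{2W}$, with entries outside the record set to zero. Let $\mathcal H$ be the reproducing kernel Hilbert space of a Gaussian kernel on $\mathbb R^{2W}$ of any fixed width. For each residue class $a$ modulo $W+1$, containing $N_a$ indices, compute
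$$f_a=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1{N_a}\sum_{j\equiv a}\bigl(f(v_j)-y_j\bigr)^2+\Lambda\|f\|_{\mathcal H}^2,\qquad \Lambda=N^{-1/2}. \tag{2.2}$$
The output is $\hat u_j=f_a(v_j)$ for $j\equiv a$. The algorithm does not use $\mathcal F$, $\pi$, $d$, $D$, or the law of the noise.

The error of an estimator $\hat u$ is
$$\mathrm{Err}_N(x)=\frac1N\sum_{j=0}^{N-1}\mathbb E(\hat u_j-u_j)^2 .$$
For the algorithm (2.2) and an invariant probability measure $\mu$ on $X$, define
$$R_K(h)=\limsup_{N\to\infty}\sup_{x\in X}\mathrm{Err}_N(x),\qquad R_K(h,\mu)=\limsup_{N\to\infty}\int\mathrm{Err}_N\,d\mu .$$
The best possible errors are
$$R(h)=\liminf_{N\to\infty}\inf_{\hat u}\sup_{x\in X}\mathrm{Err}_N(x),\qquad R(h,\mu)=\liminf_{N\to\infty}\inf_{\hat u}\int\mathrm{Err}_N\,d\mu .$$
The infima allow estimators that know $\mathcal F$, $\pi$, $X$, $\mu$, and the law of the noise.

For an invariant probability measure $\nu$ on $X$, let $\chi(\nu)$ be the $\nu$-average of the sum of the positive Lyapunov exponents. Set
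$$\Gamma=\sup_\nu\chi(\nu)-\inf_\nu\chi(\nu).$$

**Theorem 1.** *As $h\to0$,*
$$R_K(h)\le(2\Gamma+o(1))\,\frac{\sigma^2h}{\log(1/h)} .$$
*For each invariant probability measure $\mu$, $R_K(h,\mu)=o\bigl(h/\log(1/h)\bigr)$.*

Neither statement can be improved.

**Theorem 2.** *For each $\lambda>0$ there are a $C^2$ flow in $\mathbb R^5$ and a compact invariant set $X$ with $\Gamma=\lambda$, for which the embedding assumption can be satisfied. Whenever it is satisfied and the noise is Gaussian,*
$$R(h)=(2\Gamma+o(1))\,\frac{\sigma^2h}{\log(1/h)} .$$
*Moreover, for any positive function $\omega(h)$ tending to zero with $h$, there is an ergodic measure $\mu$ with support $X$ such that $R(h,\mu)\ge \omega(h)\,h/\log(1/h)$ for infinitely many $n$.*

The last theorem shows that greater smoothness does not change the order. Consider a $C^\infty$ flow in $\mathbb R^3$ with a periodic orbit whose multipliers satisfy
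$$0<\lambda_s<1<\lambda_u,\qquad \lambda_s\lambda_u<1,\qquad \log\lambda_s/\log\lambda_u\notin\mathbb Q .$$
By Sternberg's theorem [15], a small cross-section has $C^\infty$ coordinates in which the return map is $(a,b)\mapsto(\lambda_sa,\lambda_ub)$.

Suppose the stable and unstable manifolds are tangent along a homoclinic orbit. Scale the coordinates so that this orbit passes through $(0,1)$ and later through $(1,0)$. The excursion between these points has the form
$$(a,1+s)\mapsto\bigl(1+O(|a|+|s|),\ \ c_0s^2+O(|a|+|s|^3)\bigr). \tag{2.3}$$
We assume $c_0>0$. Thus the tangency is quadratic, and the fold lies on the side from which orbits can repeat the excursion.

**Theorem 3.** *For such a flow, let $X$ contain every orbit that stays in some fixed neighborhood of the closure of the homoclinic orbit. With Gaussian noise, there is $c>0$ such that $R(h)\ge c\,\sigma^2h/\log(1/h)$ for all small $h$.*

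## 3 Proof of the upper bound

We first build a denoiser that knows the flow, and then show that (2.2) does as well.

Rescale time so that $\tau=1$ and $h=1/n$. This preserves $\Gamma h$ and changes $\log(1/h)$ by a constant. Fix an integer $m\ge D$ and $0<\eta<1/4$. Constants may depend on the system, $\sigma$, $m$, and $\eta$. The symbols $o$ and $O$ refer to $n\to\infty$ and are uniform in $x\in X$ and in sample indices.

Let $\psi_t(x)$ be the sum of $\log^+s$ over the singular values $s$ of $\partial\mathcal F_t(x)$. It is the logarithm of the norm of the induced map on the exterior algebra. Hence it is continuous, and
$$\psi_{s+t}(x)\le\psi_s(\mathcal F_tx)+\psi_t(x),\qquad 0\le\psi_t\le C|t|. \tag{3.1}$$
Put $\chi_m(\nu)=\frac1m\int\psi_m\,d\nu$. By subadditivity and Oseledets' theorem, $\chi=\lim_m\chi_m=\inf_m\chi_m$.

Consider a window of $q=\lfloor(\log^2n)/m\rfloor$ blocks, each of duration $m$. It holds $p=qmn\le W$ samples. The blocks start at the states $x_i=\mathcal F_{im}x$, $0\le i<q$. With $A_i=\partial\mathcal F_m(x_i)$, define $L:\mathbb R^{qd}\to\mathbb R^{(q-1)d}$ by
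$$(L\delta)_i=\delta_{i+1}-A_i\delta_i,\qquad 0\le i\le q-2 .$$
The amount of expansion that is undone within the window is
$$\Omega(x)=\sum_{i=0}^{q-2}\psi_m(x_i)-\psi_{(q-1)m}(x).$$
By (3.1), $0\le\Omega\le Cq$.

**Lemma 4.** *The $(q-1)d$ singular values $s_k$ of $L$ satisfy $\sum_k\log^+(1/s_k)\le\Omega(x)+qd$.*

*Proof.* Let $M$ be the matrix obtained by stacking $M_i=\partial\mathcal F_{im}(x)$, $1\le i<q$. The last $(q-1)d$ columns of $L$ form a triangular matrix $L_0$ of determinant one. The kernel of $L$ is given by $\delta_i=M_i\delta_0$, so $L_0^{-1}L=[-M\ \ I]$. Therefore
$$\prod_ks_k^2=\det(I+MM^T)=\det(I+M^TM)\ge\det(I+M_{q-1}^TM_{q-1})\ge e^{2\psi_{(q-1)m}(x)} .$$
On the other hand, $|L^Tz|^2\le2\sum_i(|z_i|^2+|A_i^Tz_i|^2)$. It follows that
$$\prod_k\max(1,s_k^2)\le\det(I+LL^T)\le\prod_{i=0}^{q-2}\det(3I+2A_iA_i^T)\le\prod_{i=0}^{q-2}5^de^{2\psi_m(x_i)} .$$
Divide the second estimate by the first, take logarithms, and use $\frac12\log5<1$. ∎

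The next lemma gives rough estimates of the states from a small part of the data.

**Lemma 5.** *Fix $0\le j<p$. There is an index set $P$ not containing $j$, with $o(n)$ elements in each block, and there are estimates $\tilde x_i\in X$ computed from $(y_l)_{l\in P}$, such that with probability $1-O(n^{-2})$,*
$$\max_i|\tilde x_i-x_i|\le\rho:=Cn^{-1/2+\eta/6}.$$

*Proof.* Let $n_1=\lceil n^{1-\eta/3}\rceil$ and $n_2=\lceil\log^2n\rceil$. Choose $n_2$ disjoint subsets $I$ of $\{0,\dots,n_1n_2\}$, each of size $n_1$ and none containing $j\bmod n$. Put
$$\Phi_I=\frac1{n_1}\sum_{l\in I}\Phi\circ\mathcal F_{l/n}.$$
Since $n_1n_2=o(n)$, these maps tend to $\Phi$ in $C^1$ near $X$. Thus $|\Phi_I(z)-\Phi_I(\bar z)|\ge c|z-\bar z|$ on $X$ for large $n$.

In block $i$, average the noisy delay vectors $(y_{imn+l+kn})_{0\le k<D}$ over $l\in I$. The average estimates $\Phi_I(x_i)$ with mean square error $D\sigma^2/n_1$. Choose $z_I\in X$ so that $\Phi_I(z_I)$ is nearest to it. By Chebyshev's inequality, $|z_I-x_i|\le Cn_1^{-1/2}$ with probability at least $3/4$.

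The $z_I$ are independent. By Hoeffding's inequality, more than half of them obey this bound, except with probability $e^{-n_2/8}$. Let $\tilde x_i$ be a point of $X$ nearest to their coordinatewise median. A union bound over the blocks finishes the proof. ∎

Let $\Psi(z)=(\pi\mathcal F_{l/n}z)_{0\le l<mn}$ be the signal on one block. Let $J$ be the $p\times qd$ block diagonal matrix with blocks $\partial\Psi(x_i)$, and let $J_j$ be its rows. The rows are bounded, and each block contains $n$ disjoint delay vectors. Therefore
$$cnI\le J^TJ\le CnI. \tag{3.2}$$
Set $\beta=n^{2-\eta}$ and $H=J^TJ+\beta L^TL$.

**Lemma 6.** *For each $0\le j<p$ there is a Borel function $G_j(y_0,\dots,y_{p-1})$, bounded by $B_0=\max_X|\pi|$ and not depending on $y_j$, such that*
$$\mathbb E(G_j-u_j)^2\le(\sigma^2+o(1))\,J_jH^{-1}J_j^T+O(n^{-4/3}).$$
*Its definition involves neither $x$ nor the law of the noise.*

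*Proof.* Take $P$ and $\tilde x_i$ from Lemma 5. Let $\tilde J$ and $\tilde L$ be formed with $\tilde x_i$ in place of $x_i$. Put $\tilde u=(\Psi(\tilde x_i))_i$ and $r_i=\mathcal F_m\tilde x_i-\tilde x_{i+1}$. Let $Q$ be the complement of $P\cup\{j\}$ in the window, and let a subscript $Q$ select rows. Define
$$\tilde B=\begin{pmatrix}\tilde J_Q\\ \sqrt\beta\,\tilde L\end{pmatrix},\qquad z=\begin{pmatrix}(y-\tilde u)_Q\\ \sqrt\beta\,r\end{pmatrix},\qquad \tilde H=\tilde B^T\tilde B .$$
Only $o(n)$ rows are removed from each block, so $\tilde H\ge cnI$ by (3.2). Let $G_j$ be $\tilde u_j+\tilde J_j\tilde H^{-1}\tilde B^Tz$, clipped to $[-B_0,B_0]$. Clipping cannot increase the error.

The failure event of Lemma 5 contributes $O(n^{-2})$. Condition on values of $(y_l)_{l\in P}$ for which failure does not occur, and put $\delta_i=x_i-\tilde x_i$. Taylor's theorem gives $u_j=\tilde u_j+\tilde J_j\delta+O(\rho^2)$ and
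$$z=\tilde B\delta+\binom{\epsilon_Q}{0}+e,\qquad |e|^2\le C(p+\beta q)\rho^4=o(1).$$
Under the conditioning, $e$ and $\tilde B$ are fixed, and $\epsilon_Q$ keeps its law.

Put $w=\tilde B\tilde H^{-1}\tilde J_j^T$, so that $|w|^2=\tilde J_j\tilde H^{-1}\tilde J_j^T\le C/n$. The error before clipping is $\langle w,z-\tilde B\delta\rangle+O(\rho^2)$. Its mean square is at most
$$(\sigma^2+|e|^2)\,\tilde J_j\tilde H^{-1}\tilde J_j^T+O(\rho^2n^{-1/2}+\rho^4).$$

It remains to remove the tildes. Replacing each $\tilde x_i$ by $x_i$ changes $\tilde B$ in operator norm by at most $C(\sqrt n+\sqrt\beta)\rho=o(\sqrt n)$. The omitted rows of $J$ also form a matrix of norm $o(\sqrt n)$. Since $H\ge cnI$, we obtain $\tilde H\ge(1-o(1))H$.

Finally, $|\tilde J_j-J_j|\le C\rho$ gives $\tilde J_jH^{-1}\tilde J_j^T=J_jH^{-1}J_j^T+O(\rho/n)$. All remainders are $O(n^{-4/3})$ because $\eta<1/4$. ∎

**Lemma 7.** *The functions $G_j$ satisfy*
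$$\frac1p\sum_{j=0}^{p-1}\mathbb E(G_j-u_j)^2\le\frac{2\sigma^2}{(1-2\eta)\,n\log n}\left(\frac{\Omega(x)}{qm}+\frac dm+o(1)\right).$$

*Proof.* We have
$$\sum_jJ_jH^{-1}J_j^T=qd-\beta\operatorname{tr}(LH^{-1}L^T).$$
The right side can only increase if $J^TJ$ is replaced by $CnI$ in $H$. Hence
$$\sum_jJ_jH^{-1}J_j^T\le d+\sum_k\frac1{1+cn^{1-\eta}s_k^2}.$$
Terms with $s_k^2>n^{-1+2\eta}$ are $O(n^{-\eta})$. By Lemma 4, the number of other terms is at most
$$\frac{2(\Omega(x)+qd)}{(1-2\eta)\log n}.$$
Insert these bounds in Lemma 6, divide by $p=qmn$, and use $q/\log n\to\infty$. ∎

We now turn to the kernel regression.

**Lemma 8.** *For every $f\in\mathcal H$, the algorithm (2.2) satisfies*
$$\mathrm{Err}_N(x)\le\frac1N\sum_j\mathbb E\bigl(f(v_j)-u_j\bigr)^2+\Lambda\|f\|_{\mathcal H}^2+\frac{(W+1)\sigma^2}{4N\Lambda}.$$

*Proof.* Fix a residue class $a$ and condition on the observations outside it. This fixes every $v_j$ with $j\equiv a$ and leaves the noise within the class independent. The fitted values in the class are $Sy$, where $S=\mathbf K(\mathbf K+N_a\Lambda)^{-1}$ and $\mathbf K$ is the kernel matrix.

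The vector $Su$ is the fit to noise-free responses. Comparing that minimizer with $f$ gives
$$|Su-u|^2\le\sum_{j\equiv a}(f(v_j)-u_j)^2+N_a\Lambda\|f\|_{\mathcal H}^2 .$$
The variance is $\sigma^2\operatorname{tr}S^2\le\sigma^2\operatorname{tr}\mathbf K/(4N_a\Lambda)=\sigma^2/(4\Lambda)$. Take expectations and sum over $a$. ∎

*Proof of Theorem 1.* Average over all positions of the window:
$$G(v_l)=\frac1p\sum_{j=0}^{p-1}G_j(y_{l-j},\dots,y_{l-j+p-1}).$$
This is a function of $v_l$ because $G_j$ ignores its $j$th argument. Let $G^*(v)=\mathbb E\,G(v+\sqrt\eta\,\sigma Z)$, with $Z$ standard Gaussian. Then $G^*$ is bounded and continuous. By Jensen's inequality, its error away from the ends of the record is at most that of $G$ under iid noise of variance $(1+\eta)\sigma^2$.

The space $\mathcal H$ contains every Schwartz function with compactly supported Fourier transform. It is therefore uniformly dense in the continuous functions vanishing at infinity. For fixed $n$, the laws of $v_l$ are tight, uniformly in $l$, $N$, and $x$. Cutting off $G^*$ outside a large ball, we can thus choose one $f\in\mathcal H$ that makes $\mathbb E(f(v_l)-G^*(v_l))^2$ uniformly as small as we please.

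Lemma 8, Jensen's inequality for the average defining $G$, and Lemma 7 now give
$$\mathrm{Err}_N(x)\le\frac{2(1+\eta)\sigma^2}{(1-2\eta)\,n\log n}\left(\frac1N\sum_{l=0}^{N-1}\frac{\Omega(\mathcal F_{l/n}x)}{qm}+\frac dm+o(1)\right)+\varepsilon_N, \tag{3.3}$$
where, for fixed $n$, $\varepsilon_N\to0$ as $N\to\infty$, uniformly in $x$.

For any invariant $\nu$,
$$\int\frac{\Omega}{qm}\,d\nu\le\chi_m(\nu)-\chi(\nu).$$
Integrate (3.3) against $\mu$, and let $N$, $n$, and $m$ tend to infinity in that order. This proves the second statement of the theorem.

For the first statement, note that (3.1) implies $|\psi_t(\mathcal F_sx)-\psi_t(x)|\le C|s|$ for all $t$. The average in (3.3) may therefore be replaced by a continuous time average at a cost of $O(1/n)$. Weak limits of averages along longer and longer orbit segments are invariant measures. Consequently
$$\limsup_{n\to\infty}\frac{n\log n}{2\sigma^2}\,R_K(1/n)\le\frac{1+\eta}{1-2\eta}\left(\max_\nu\chi_m(\nu)-\inf_\nu\chi(\nu)+\frac dm\right).$$

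Along $m=2^k$, the continuous functions $\chi_m$ decrease to $\chi$ on the compact set of invariant measures. Their superlevel sets are nested and compact, so $\max\chi_m$ decreases to $\sup\chi$. Let $k\to\infty$ and $\eta\to0$. ∎

## 4 Examples attaining the bound

In this section the noise is Gaussian and $\tau$ is again arbitrary. We begin with the standard fact that one free parameter costs $\sigma^2$, in a form that tolerates small perturbations.

**Lemma 9.** *Let $\theta$ be uniform on an interval of length at least $1/\varepsilon$. Suppose the signal satisfies $|u(\theta)-u^0-\theta w|\le\varepsilon$, where $u^0$ is fixed and $w$ is a unit vector supported on an index set $I$. Then every estimator has*
$$\mathbb E\sum_{j\in I}(\hat u_j-u_j)^2\ge\sigma^2-o(1)$$
*as $\varepsilon\to0$, where $o(1)$ depends only on $\varepsilon$ and $\sigma$.*

*Proof.* Put $\hat\theta=\langle\hat u-u^0,w\rangle$. Then $|\hat\theta-\theta|\le\varepsilon+\bigl(\sum_I(\hat u_j-u_j)^2\bigr)^{1/2}$. Consider the bounded loss $\min\{(\hat\theta-\theta)^2,A\}$ for fixed $A$.

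Replacing $u(\theta)$ by $u^0+\theta w$ changes the law of the data by at most $\varepsilon/\sigma$ in total variation. After this replacement, the posterior of $\theta$ is a normal law of variance $\sigma^2$ restricted to the interval. With probability $1-o(1)$, its center lies inside the interval and at least $\varepsilon^{-1/2}$ from both ends. The restriction then changes the normal law by $o(1)$ in total variation.

Under a normal law the expected loss is minimized at the mean. It is therefore at least $\mathbb E\min\{\sigma^2Z^2,A\}-o(1)$, with $Z$ standard normal. Finally let $A\to\infty$. ∎

### The flow of Theorem 2

The construction combines small oscillations in the manner of Misiurewicz [11] with the contraction argument of Aubry and Abramovici [1].

Start with a $C^\infty$ flow on a solid torus in $\mathbb R^3$ that suspends Smale's affine horseshoe with return time one. An orbit in the suspended horseshoe reads one symbol, $0$ or $1$, per unit time, and every symbol sequence occurs. All invariant measures on this set have the same Lyapunov exponents.

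Choose smooth functions $\alpha_0,\alpha_1,\alpha_2\ge0$ on the torus that, along these orbits, depend only on the current symbol and on time modulo one:

- $\alpha_0$ is a bump of integral one during each symbol $0$.
- $\alpha_1$ is a bump of integral one during the first half of each symbol $1$.
- $\alpha_2$ is a bump during the second half of each symbol $1$, with integral equal to a right angle.

Each vanishes at all other times. Adjoin two variables $\xi=(a,b)$ obeying
$$\dot a=-\lambda\alpha_0a-\alpha_1g(b)+\alpha_2b,\qquad \dot b=\lambda\alpha_0b-\alpha_2a. \tag{4.1}$$
Here $g(s)=0$ for $s\le0$, and
$$g(s)=s^2\ell^{-3}\sin(\ell^2),\qquad \ell=\log(1/s),\qquad 0<s<\tfrac12 .$$
Differentiation gives $g'=O(s\ell^{-2})$ and $g''=O(1/\ell)$, so $g$ is $C^2$. Extend it to a $C^2$ function on $\mathbb R$. The symbols $0$ and $1$ act on $\xi$ by
$$(a,b)\mapsto(e^{-\lambda}a,\ e^\lambda b)\qquad\text{and}\qquad(a,b)\mapsto(b,\ g(b)-a),$$
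respectively.

Suppose the $i$th symbol $1$ starts at time $t_i$ and is followed by exactly $k_i$ zeros. Put $s_i=b(t_i)$. Orbits with this itinerary correspond to solutions of
$$g(s_i)=e^{-\lambda k_{i-1}}s_{i-1}+e^{-\lambda k_i}s_{i+1},\qquad i\in\mathbb Z. \tag{4.2}$$

Let $r_k=k^{10}e^{-\lambda k}$, and let $\mathcal Z_k$ be the set of zeros of $g$ in $[r_k,2r_k]$. On that interval $\ell\asymp k$. Consecutive zeros are therefore $\asymp r_k/k$ apart, and $|g'(z)|=2z\ell^{-2}\asymp r_kk^{-2}$ at each zero $z$.

Fix a large $k_*$. Call a sequence $(k_i,z_i)_{i\in\mathbb Z}$ *admissible* if $k_i\ge k_*$, $|k_{i+1}-k_i|\le1$, and $z_i\in\mathcal Z_{k_i}$.

**Lemma 10.** *For each admissible sequence, (4.2) has a unique solution with $|s_i-z_i|\le r_{k_i}k_i^{-2}$ for all $i$. It satisfies $|s_i-z_i|\le Cr_{k_i}k_i^{-8}$ and depends continuously on the sequence in the product topology. If $z_i$ alone is changed, and $k=k_i$, then each $s_l$ with $l\ne i$ changes by at most $Cr_kk^{-8}2^{-|l-i|}$.*

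*Proof.* Write $k=k_i$. Since $g''=O(1/k)$, we have $|g'|\ge cr_kk^{-2}$ on the interval $|s-z_i|\le r_kk^{-2}$. This branch of $g$ has an inverse on $[-cr_k^2k^{-4},\,cr_k^2k^{-4}]$, with Lipschitz constant $Ck^2/r_k$.

The coefficients in (4.2) are $O(r_kk^{-10})$, so its right side is $O(r_k^2k^{-10})$. Applying the inverse branches to the right sides therefore maps the product of the intervals into itself. The $i$th component of this map lies within $Cr_kk^{-8}$ of $z_i$. Its Lipschitz constant in the supremum norm is $Ck^{-8}\le1/2$. The contraction principle gives the solution.

Let $d_l$ be the absolute difference of two solutions at index $l$. Wherever their equations and branches agree,
$$d_l\le Ck_l^{-8}\max(d_{l-1},d_{l+1})\le\tfrac12\max(d_{l-1},d_{l+1}).$$
Iterating proves continuity. If only $z_i$ changes, then $\sup_{|l-i|\ge j}d_l$ falls by a factor of at least two each time $j\ge0$ increases by one. The largest difference is thus $d_i\le Cr_k$. The largest remaining one is at $i\pm1$ and is at most $Ck^{-8}d_i$. ∎

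Let $X$ be the closure of the union of all these orbits. It is compact and invariant. Near $X$ the angle around the torus advances at unit speed, so there are no equilibria and all periods are integers. For irrational $\tau$ and $D\ge11$, the delay embedding theorem of [14] shows that almost every smooth $\pi$ satisfies the embedding assumption.

The Jacobian of the flow is block triangular. Its $\xi$-block has determinant one, and has norm at most $e^\lambda$ over each symbol if $k_*$ is large. Thus the $\xi$-block contributes between $0$ and $\lambda$ to $\chi(\nu)$, while the horseshoe contributes a constant. Hence
$$\Gamma\le\lambda. \tag{4.3}$$

Given a small $h$, let $k=k(h)$ be the largest integer with $r_k^2\ge kh$. Then
$$r_k\asymp\sqrt{kh},\qquad k\sim\frac{\log(1/h)}{2\lambda}. \tag{4.4}$$
The time intervals $I_i=[t_i-k_i/3,\ t_i+k_i/3]$ are pairwise disjoint.

**Lemma 11.** *Suppose $k_i=k(h)$ and $I_i$ lies within the record. Fix the itinerary, its timing, and all $z_l$ with $l\ne i$. Let $z_i$ be the point of $\mathcal Z_k$ nearest to a uniform random point $\zeta$ of $[r_k,2r_k]$. Then every estimator has*
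$$\mathbb E\sum_{jh\in I_i}(\hat u_j-u_j)^2\ge\sigma^2-o(1)$$
*as $h\to0$, uniformly in the quantities fixed.*

*Proof.* Let $\varphi(t)$ solve (4.1) with $g$ deleted and $\varphi(0)=(0,1)$, along the itinerary whose only symbol $1$ occupies $[0,1]$. Then $|\varphi(t)|\le Ce^{-\lambda|t|}$. For $t_l+1\le t\le t_{l+1}$ we have exactly
$$\xi(t)=s_l\,\varphi(t-t_l)+s_{l+1}\,\varphi(t-t_{l+1}).$$
For $t_l\le t\le t_l+1$, the difference $\xi(t)-s_l\varphi(t-t_l)$ is a rotation, depending only on $t$, of the vector
$$\Bigl(e^{-\lambda k_{l-1}}s_{l-1}-g(s_l)\int_{t_l}^t\alpha_1,\ \ 0\Bigr).$$

Let bars refer to the orbit with $\bar z_i=\min\mathcal Z_k$. These formulas and Lemma 10 give
$$\bigl|\xi(t)-\bar\xi(t)-(z_i-\bar z_i)\varphi(t-t_i)\mathbf 1_{I_i}(t)\bigr|\le Cr_kk^{-8}\sum_l2^{-|l-i|}e^{-\lambda|t-t_l|/2}.$$
The two orbits have the same torus component. Put $w_j=\partial_\xi\pi(\bar U(jh))\,\varphi(jh-t_i)$ for $jh\in I_i$, and $w_j=0$ otherwise. Taylor's theorem and (4.4) give, in the Euclidean norm over the whole record,
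$$|u-\bar u-(z_i-\bar z_i)w|\le Cr_kk^{-8}h^{-1/2}=o(1). \tag{4.5}$$

The decay of $\varphi$ gives $|w|\le Ch^{-1/2}$. For $z_i=\max\mathcal Z_k$, the two states at time $t_i$ are at least $r_k/2$ apart. Then (2.1) and (4.5) give $|w|\ge ch^{-1/2}$.

It follows that $\theta=|w|\zeta$ is uniform on an interval of length at least $c\sqrt k$, while $|w|\,|z_i-\zeta|=O(k^{-1/2})$. Lemma 9 applies with the unit vector $w/|w|$. ∎

*Proof of Theorem 2.* Let $(k_i)$ be a stationary ergodic sequence with finite mean, $k_i\ge k_*$, and $|k_{i+1}-k_i|\le1$. Given this sequence, choose the $z_i\in\mathcal Z_{k_i}$ independently by the rule in Lemma 11. Suspending with return times $k_i+1$ and applying Lemma 10 gives an ergodic invariant measure $\mu$ on $X$.

Let $p_k=(k+1)\,\mathbb P(k_0=k)/\mathbb E(k_0+1)$ be the fraction of time spent at level $k$. Times $t_i$ with $k_i=k$ occur at the rate $p_k/(k+1)$. Apply Lemma 11 conditionally to each of them and sum over the disjoint intervals $I_i$. By (4.4),
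$$R(h,\mu)\ge(2\lambda-o(1))\,p_{k(h)}\,\frac{\sigma^2h}{\log(1/h)}, \tag{4.6}$$
where $o(1)$ does not depend on the law of $(k_i)$.

Take $k_i\equiv k(h)$. Since $R(h)\ge R(h,\mu)$, this gives the lower bound with constant $2\lambda$. Theorem 1 and (4.3) then give $\Gamma=\lambda$ and the asserted equality.

For the second statement, any positive probability vector $(p_k)_{k\ge k_*}$ can be realized. It suffices to use the lazy nearest-neighbor Metropolis chain with stationary law proportional to $p_k/(k+1)$. Every finite admissible word then has positive probability, so $\mu$ has support $X$ by Lemma 10.

Choose $h_j=\tau/n_j\to0$ so that the $k(h_j)$ are distinct and $\sum_j\omega(h_j)<\lambda\sigma^2$. Choose $(p_k)$ positive with $p_{k(h_j)}\ge\omega(h_j)/(\lambda\sigma^2)$. Then (4.6) gives the claim for all large $j$. ∎

### Homoclinic tangencies

The orbits used for Theorem 3 lie in the horseshoes found by Gavrilov and Shilnikov [7]. There is an additional difficulty here. Different itineraries take slightly different times, and the accumulated lag would make them easy to tell apart. We control the lag by a counting argument.

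First we adjust the cross-section. Write the local return time as $T_0+T_1(a)+T_2(b)+O(|ab|)$, with $T_1(0)=T_2(0)=0$. Slide the section along the flow by the smooth time
$$\sum_{j\ge0}T_1(\lambda_s^ja)-\sum_{j\ge1}T_2(\lambda_u^{-j}b).$$
The return maps are unchanged, and the local return time becomes $T_0+O(|ab|)$. The excursion (2.3) takes time $T_*+\kappa s+O(|a|+s^2)$ for constants $T_*$ and $\kappa$.

For large $k$, put
$$r=(\lambda_u^{-k}/c_0)^{1/2},\qquad T^{(k)}=T_*+kT_0,\qquad E_k=r^2(1+k\kappa^2).$$

**Lemma 12.** *Let $k$ be large, $h$ small, and $N$ sufficiently large. Put $M=\lceil1.01Nh/T^{(k)}\rceil$. There are at least $2^{M/4}$ trajectories in $X$ whose sampled signals satisfy, pairwise,*
$$cME_k/h\le|u-\bar u|^2\le C_1ME_k/h .$$
*The constants do not depend on $k$, $h$, or $N$.*

*Proof.* We seek orbits that start their $i$th excursion at $(a_i,1+s_i)$ and then make $k$ local returns. Write the right side of (2.3) as $(a^+(a,s),\ c_0s^2+e(a,s))$. Given signs $w_i=\pm1$, it suffices to solve
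$$a_i=\lambda_s^k\,a^+(a_{i-1},s_{i-1}),\qquad s_i=w_ir\sqrt{1+s_{i+1}-\lambda_u^ke(a_i,s_i)} .$$
On the boxes $|a_i|\le2\lambda_s^k$, $|s_i-w_ir|\le r/10$, we have $\lambda_u^ke=o(1)$ because $\lambda_s\lambda_u<1$. The right sides thus map the product of the boxes continuously into itself. The Schauder–Tychonoff theorem gives a solution, and for large $k$ its orbit lies in $X$.

Choose one such orbit for each word $(w_0,\dots,w_{M-1})$, extended by plus signs. Let $t_i$ be the starting times of its excursions, with $t_0=0$. After the $i$th excursion, the orbit crosses the section at
$$\bigl(\lambda_s^j\,a^+(a_i,s_i),\ \lambda_u^{j-k}(1+s_{i+1})\bigr),\qquad 0\le j\le k. \tag{4.7}$$
The product of the two coordinates is $O(r^2)$. The crossing times are therefore
$$t_i+T_*+jT_0+\kappa s_i+O(kr^2), \tag{4.8}$$
the last being $t_{i+1}$. In particular, $|t_{i+1}-t_i-T^{(k)}|\le\Delta:=C(|\kappa|r+kr^2)$.

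Classify the words by the integers $\lfloor t_{32l}/\Delta\rfloor$, $1\le l\le M/32$. Each integer has at most $67$ possible values given its predecessor. Since $67^{1/32}<2^{1/4}$, some class has at least $2^{3M/4}$ words. Within this class, corresponding crossing times up to $t_M$ differ by $O(\Delta)$.

A Hamming ball of radius $M/10$ contains at most $2^{M/2}$ words. Greedy selection therefore gives at least $2^{M/4}$ words in the class with pairwise Hamming distance at least $M/10$.

Compare two selected orbits. At a crossing time of the first, transversality shows that their squared distance is comparable to
$$(\text{difference of crossing times})^2+(\text{distance between crossing points})^2. \tag{4.9}$$
Between crossings, distances change by bounded factors. Thus $h|u-\bar u|^2$ is at most a constant times the sum of (4.9) over the record. By (2.1), it is at least a constant times the same sum over crossings in $[0,Nh-D\tau]$.

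By (4.7), each group of $k+1$ crossings contributes $O(r^2+k\Delta^2)=O(E_k)$. Since $t_M>Nh$, the upper bound follows.

Now suppose $w_i\ne\bar w_i$. Then $|s_i-\bar s_i|\ge r$, so the crossing at $t_i$ contributes at least $r^2$. By (4.8), the time differences in the groups before and after this excursion are
$$t_i-\bar t_i+O(kr^2)\qquad\text{and}\qquad t_i-\bar t_i+\kappa(s_i-\bar s_i)+O(kr^2).$$
If $\kappa\ne0$, then throughout one of the two groups the difference is at least $|\kappa|r/3$ in size. In all cases the two groups together contribute at least $cE_k$.

Both groups lie in $[0,Nh-D\tau]$ for all but $M/50$ of the indices $i$, and each group is counted at most twice. This proves the lower bound. ∎

*Proof of Theorem 3.* Let $k$ be the least integer with $C_1E_k\le\sigma^2h/10$. Then $E_k\asymp\sigma^2h$ and $T^{(k)}\asymp\log(1/h)$. The laws of the data for the trajectories of Lemma 12 have pairwise Kullback–Leibler divergence at most $M/20$.

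By Fano's inequality, any rule for identifying the trajectory fails with average probability at least
$$1-\frac{M/20+\log2}{(M/4)\log2}\ \ge\ \frac12$$
for large $M$. Apply this to the rule that selects the signal nearest to $\hat u$. For some trajectory we get $\mathbb E|\hat u-u|^2\ge cME_k/(8h)\ge c'\sigma^2M$. Divide by $N$ and use $M/N\ge h/T^{(k)}$. ∎

*Remark.* Some polynomial vector fields satisfy the hypotheses of Theorem 3. Suspend a plane diffeomorphism with such a tangency. Unfold it in a two-parameter family whose parameters are the splitting of the invariant manifolds and the ratio $\log\lambda_s/\log\lambda_u$. In any sufficiently $C^4$-close family of polynomial vector fields, these two quantities are still local coordinates and the fold stays on the same side. That family has members with zero splitting and irrational ratio.

## 5 Discussion

On long records, the denoising step of [12] can be improved from $h^{4/5}$ to $h/\log(1/h)$, and in general no further. The comparison of regression functionals in Lemmas 6 and 7 of [12] needs only an average of the denoising errors. After clipping, the output of (2.2) can therefore replace the spline in their second step. Our lower bounds concern recovery of the signal, and we do not claim that they are lower bounds for learning the predictor.

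The embedding assumption cannot be dropped. Adjoin a conserved variable $z\in[0,1]$ to the suspended horseshoe of section 4 and observe $z\alpha_0$. At $z=\sqrt h$, each unit of time carries a freely chosen symbol, seen at a signal-to-noise ratio of order one. With Gaussian noise the optimal error is then at least $ch$, although $\Gamma=0$.

Two questions remain. The constant $2\Gamma$ is sharp for $C^2$ flows, the class treated in [12], but for smoother flows we determine only the order. In addition, Theorem 1 lets the record length tend to infinity before $h$ tends to zero. When the equations are known, section 3 uses only windows of duration $O(\log^2(1/h))$. When they are unknown, we give no bound on the record length, and (2.2) is not proposed as a practical substitute for splines on short records.

## References

[1] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43:199–219, 1990.

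[2] J. Batson and L. Royer. Noise2Self: blind denoising by self-supervision. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[3] D. Burguet, G. Liao, and J. Yang. Asymptotic $h$-expansiveness rate of $C^\infty$ maps. arXiv:1404.1771, 2014.

[4] W. Craig and B. Simon. Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices. *Communications in Mathematical Physics*, 90:207–218, 1983.

[5] M. Davies. Noise reduction schemes for chaotic time series. *Physica D*, 79:174–192, 1994.

[6] J.D. Farmer and J.J. Sidorowich. Optimal shadowing and noise reduction. *Physica D*, 47:373–392, 1991.

[7] N.K. Gavrilov and L.P. Shilnikov. On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve. I. *Mathematics of the USSR-Sbornik*, 17:467–485, 1972.

[8] S.M. Hammel. A noise reduction method for chaotic systems. *Physics Letters A*, 148:421–428, 1990.

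[9] S.P. Lalley. Beneath the noise, chaos. *The Annals of Statistics*, 27:461–479, 1999.

[10] S.P. Lalley and A.B. Nobel. Denoising deterministic time series. *Dynamics of PDE*, 3:259–279, 2006.

[11] M. Misiurewicz. Diffeomorphism without any measure with maximal entropy. *Bulletin de l'Académie Polonaise des Sciences*, 21:903–910, 1973.

[12] R. Navarrete and D. Viswanath. Prediction of dynamical time series using kernel based regression and smooth splines. arXiv:1511.00158, 2015.

[13] D. Paulin, A. Jasra, D. Crisan, and A. Beskos. Optimization based methods for partially observed chaotic systems. *Foundations of Computational Mathematics*, 19:485–559, 2019.

[14] T. Sauer, J.A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

[15] S. Sternberg. On the structure of local homeomorphisms of Euclidean $n$-space, II. *American Journal of Mathematics*, 80:623–631, 1958.

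[16] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053, 1982.

[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M.J. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, 51:5–28, 2005.

[18] Y. Yomdin. Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory and Dynamical Systems*, 11:583–602, 1991.
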